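# SHARP GLOBAL CONVERGENCE BOUNDS FOR THE OJA-BROCKETT FLOW

Claude

*Autonomous unpublished manuscript*

The global convergence theorem for the Oja-Brockett principal component flow is made quantitative, and its hypotheses are weakened as far as possible. For positive definite coefficients, the total time spent away from the equilibria is bounded explicitly and independently of the initial value. For arbitrary symmetric coefficients, bounds on this time and on the length of solutions, with best possible constants, are proved on the unit ball. The coefficients for which all solutions converge are characterized, and the exact worst-case rate is found. For small random initial values, the limit and the time needed to approach it are given explicitly.

**Keywords:** principal component analysis, gradient flows, Łojasiewicz inequality, convergence rates, domains of attraction

## 1. Introduction

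Learning rules for principal component analysis are often studied through the differential equations obtained by averaging over the data. The standard example is the subspace flow of Oja (1989),

$$\dot X=(I-XX^\top)AX,\qquad X\in\mathbb R^{n\times k}.\tag{1}$$

To separate individual eigenvectors of $A$, one inserts a symmetric weight $D$ (Brockett, 1991; Xu, 1993). This gives the *Oja-Brockett flow*

$$\dot X=AXD-XDX^\top AX.\tag{2}$$

Yoshizawa, Helmke and Starkov (2001, Theorem 1) proved that, for positive definite $A$ and $D$, each solution of (2) exists for $t\ge0$ and tends to one equilibrium. They build a Riemannian metric from $A$ and $D$ and apply Łojasiewicz's theorem. This requires definiteness and gives no estimate of the time needed.

Much more is known about (1), because $XX^\top$ then solves a Riccati equation. Yan *et al.* (1994) proved exponential convergence, Chen *et al.* (1998) treated singular covariance matrices, and Tsuzuki and Ohki (2025) treated nonsymmetric $A$. Liu and Liu (2022) analyzed a triangular variant completely, and listed a global rate and the stable manifolds of (2) as unknown.

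For general $D$, the rate results known to us are local. Liu *et al.* (2019) showed that $\operatorname{tr}(AXDX^\top)$ has Łojasiewicz exponent $1/2$ at its critical points on the manifold $X^\top X=I$. Yoshizawa (2026b; 2026c) computed the linearized spectra of (2) and proved normal hyperbolicity, allowing repeated eigenvalues. For $A,D>0$, this and the theorem of 2001 give exponential convergence of each individual solution, and we do not claim that fact as new. The constant in such an estimate depends on the solution in an uncontrolled way.

We strengthen the theorem of 2001 in three directions.

- **Uniform bounds (Theorem 1).** For $A,D>0$, every solution spends a total time of at most $11\|A\|_2(\operatorname{tr}D)\,\delta^{-2}\log(6/\varepsilon)$ at distance $\varepsilon$ or more from the equilibria. Here $\delta$ is a product of spectral gaps. On the spectral unit ball we obtain time and length bounds, with sharp constants, for all symmetric $A,D$. General length bounds for polynomial gradient flows grow exponentially with the dimension (D'Acunto and Kurdyka, 2021).
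- **Exact hypotheses and rate (Theorem 2).** All solutions converge if and only if $A$ and $D$ are semidefinite of the same sign. Otherwise convergence holds on the unit ball and on no larger concentric ball. The worst-case exponential rate is determined for every pair $A,D$.
- **Explicit limit and time (Theorem 3).** We give explicit subsets of the domains of attraction. From a small Gaussian initial value, the principal components are reached within an explicit time that is logarithmic in the dimension.

The first two results rest on the dilation of Halmos (1950), which turns (2) into Brockett's flow on $\mathrm O(n+k)$, and on a global gradient inequality for that flow. An embedding of related flows into $\mathfrak{so}(n+k)$ is used by Yoshizawa (2026a). The third result uses small initial values, a device familiar from matrix factorization (Stöger and Soltanolkotabi, 2021). We do not obtain a complete description of the stable manifolds.

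## 2. The Oja-Brockett Flow on the Unit Ball

Let $A\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{k\times k}$ be symmetric and nonzero, with $n,k$ arbitrary. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. Let $\mathcal B=\{X:\|X\|_2\le1\}$, and let $\mathcal E$ be the set of equilibria of (2).

Let $\delta_A$ be the least distance between distinct points of $\operatorname{spec}(A)\cup\{0\}$, and define $\delta_D$ likewise. Put

$$\delta=\delta_A\delta_D,\qquad W=\|A\|_2\operatorname{tr}|D|.$$

Then $|\operatorname{tr}(AXDX^\top)|\le W$ on $\mathcal B$. Equation (2) keeps its form under orthogonal changes of bases and is unchanged under $(A,D)\mapsto(-A,-D)$. Transposing $X$ interchanges the roles of $A$ and $D$.

Let $N=n+k$. The *corner* of an $N\times N$ matrix is its upper left $n\times k$ block. A hat denotes padding with zeros, on the right and below, to size $N\times N$.

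**Lemma 1.** *Let $Y(t)\in\mathbb R^{n\times k}$ be continuous, and let $\dot X=Y-XY^\top X$ with $X(t_0)\in\mathcal B$. Then $X(t)$ is the corner of a solution $Q(t)\in\mathrm O(N)$ of $\dot Q=\hat Y-Q\hat Y^\top Q$. Moreover, for any $Y$ and any $Q\in\mathrm O(N)$ with corner $X$,*

$$\|\hat Y-Q\hat Y^\top Q\|^2=2\langle Y,\,Y-XY^\top X\rangle.\tag{3}$$

*Proof.* By the singular value decomposition, each $X\in\mathcal B$ is the corner of the orthogonal matrix

$$\begin{bmatrix}X&(I-XX^\top)^{1/2}\\(I-X^\top X)^{1/2}&-X^\top\end{bmatrix}.$$

The field $\hat Y-Q\hat Y^\top Q=(\hat YQ^\top-Q\hat Y^\top)Q$ is tangent to the compact manifold $\mathrm O(N)$, and its corner is $Y-XY^\top X$. Uniqueness of solutions gives the first claim. Expanding the square gives (3). ■

For $Y=AXD$ we have $\hat Y=\hat AQ\hat D$. Thus the solutions of (2) starting in $\mathcal B$ are exactly the corners of the solutions of Brockett's flow

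$$\dot Q=\Omega Q,\qquad \Omega=[\hat A,M],\qquad M=Q\hat DQ^\top.\tag{4}$$

In particular, they exist and remain in $\mathcal B$ for all $t\in\mathbb R$.

**Lemma 2.** *Let $A,D>0$ have smallest eigenvalues $\lambda,\mu$. Every solution of (2) exists for $t\ge0$, and*

$$\|X(t)\|_2^2\le(1-e^{-2\lambda\mu t})^{-1},\qquad t>0.\tag{5}$$

*Proof.* Put $G=D^{1/2}(X^\top X-I)D^{1/2}$ and $K=D^{1/2}X^\top AXD^{1/2}$. Then

$$\dot G=-GK-KG,\qquad K\ge\lambda(G+\mu I).$$

The right derivative of the largest eigenvalue $s$ of $G$ equals $v^\top\dot Gv=-2s\,v^\top Kv$ for some corresponding unit eigenvector $v$. Where $s>0$, it is therefore at most $-2\lambda s(s+\mu)$.

The function $\bar s=\mu/(e^{2\lambda\mu t}-1)$ solves $\dot{\bar s}=-2\lambda\bar s(\bar s+\mu)$ and tends to $+\infty$ as $t\downarrow0$. Hence $s\le\bar s$, and $X^\top X-I\le\bar sD^{-1}\le(\bar s/\mu)I$. This is (5), which also excludes blow-up. ■

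**Corollary 1.** *If $A,D>0$, the global attractor of (2) is $\mathcal B$. If $A<0<D$, a solution exists for all $t\ge0$ if and only if $X(0)\in\mathcal B$.*

*Proof.* In the first case $\mathcal B$ is compact and invariant, and attracts uniformly by (5). In the second, apply (5) to $t\mapsto X(T-t)$ at $t=T$, and let $T\to\infty$. ■

## 3. A Gradient Inequality and Uniform Bounds

To handle solutions outside $\mathcal B$ we add one real variable. Give $\mathcal M=\mathrm O(N)\times\mathbb R$ the product of the Frobenius and Euclidean metrics, and put

$$h(Q,z)=\operatorname{tr}(\hat AQ\hat DQ^\top)-\tfrac12\delta z^2,\qquad \psi=\|\operatorname{grad}h\|.$$

The trace equals $\operatorname{tr}(AXDX^\top)$ for the corner $X$ of $Q$, and $\operatorname{grad}h=(\Omega Q,-\delta z)$. Distances in $\mathcal M$ are Riemannian, and infinite between different components. We will use that $\|\Xi\|_2\le\|\Xi\|/\sqrt2$ for real skew-symmetric $\Xi$.

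**Lemma 3.** *Wherever $\psi>0$, we have $\|\operatorname{grad}\psi\|^2\ge\delta^2-2\psi^2$.*

*Proof.* The operators $\mathsf a=[\hat A,\cdot\,]$ and $\mathsf m=[M,\cdot\,]$ on $\mathbb R^{N\times N}$ are self-adjoint. Their nonzero eigenvalues have moduli at least $\delta_A$ and $\delta_D$, respectively. By the Jacobi identity, $\mathsf{am}-\mathsf{ma}=[\Omega,\cdot\,]$. In particular, $\mathsf{am}\Omega=\mathsf{ma}\Omega$.

The derivative of $\Omega$ in a tangent direction $\Xi Q$ is $-\mathsf{am}\Xi$. Consequently

$$\operatorname{grad}(\psi^2/2)=\big(-(\mathsf{am}\Omega)Q,\ \delta^2z\big).$$

Since $\Omega=-\mathsf m\hat A$ lies in the range of $\mathsf m$, we have $\|\mathsf m\Omega\|\ge\delta_D\|\Omega\|$. Since $\Omega=\mathsf aM$, we can also write $\Omega=\mathsf aB$ with $\|B\|\le\|\Omega\|/\delta_A$. Then

$$\mathsf m\Omega=\mathsf{am}B-[\Omega,B].$$

The component of $\mathsf m\Omega$ in $\ker\mathsf a$ therefore has norm at most $2\|\Omega\|_2\|B\|\le\sqrt2\,\|\Omega\|^2/\delta_A$. It follows that

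$$\|\mathsf{am}\Omega\|^2\ge\delta_A^2\Big(\delta_D^2\|\Omega\|^2-\frac{2\|\Omega\|^4}{\delta_A^2}\Big)=\delta^2\|\Omega\|^2-2\|\Omega\|^4.$$

Add $\delta^4z^2$, use $\|\Omega\|\le\psi$, and divide by $\psi^2=\|\Omega\|^2+\delta^2z^2$. ■

A standard descent argument turns this slope bound into an error bound. Write

$$s(\phi)=\frac{\delta}{\sqrt2}\sin\phi.$$

**Proposition 1.** *If $\psi(\xi)=s(\phi)$ with $0\le\phi<\pi/2$, there is a critical point $\xi^*$ of $h$ with*

$$\operatorname{dist}(\xi,\xi^*)\le\frac{\phi}{\sqrt2},\qquad |h(\xi)-h(\xi^*)|\le\frac\delta2(1-\cos\phi)\le\frac{\psi(\xi)^2}{\delta}.$$

*Proof.* Assume $\phi>0$. On $\{0<\psi<\delta/\sqrt2\}$ put $\Phi=\arcsin(\sqrt2\psi/\delta)$. Lemma 3 gives $\|\operatorname{grad}\Phi\|\ge\sqrt2$.

Follow the field $-\operatorname{grad}\Phi/\|\operatorname{grad}\Phi\|^2$ from $\xi$. Along this curve $\Phi$ decreases at unit rate, and the speed is at most $1/\sqrt2$. By completeness the curve exists on $[0,\phi)$ and has a limit $\xi^*$, where $\psi=0$. The variation of $h$ along it is at most $\int_0^\phi s(u)\,du/\sqrt2=\frac\delta2(1-\cos\phi)$. Finally, $1-\cos\phi\le\sin^2\phi$. ■

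At a critical point $(Q,0)$ the matrices $Q^\top\hat AQ$ and $\hat D$ commute. Hence $\mathbb R^N$ is the orthogonal sum of the spaces

$$V_{\lambda\mu}(Q)=\{x:\ \hat AQx=\lambda Qx,\ \hat Dx=\mu x\}.\tag{6}$$

Put two critical points in the same *class* if all the numbers $\dim V_{\lambda\mu}$ agree. There are finitely many classes, and $h=\sum\lambda\mu\dim V_{\lambda\mu}$ is constant on each.

**Lemma 4.** *Distinct classes are at distance at least $\pi/\sqrt2$.*

*Proof.* Let $Q,Q'$ belong to different classes. Then $\dim V_{\lambda\mu}(Q)>\dim V_{\lambda\mu}(Q')$ for some $\lambda,\mu$. Choose a unit vector $x\in V_{\lambda\mu}(Q)$ orthogonal to $V_{\lambda\mu}(Q')$. It lies in $\bigoplus_{\lambda'\ne\lambda}V_{\lambda'\mu}(Q')$, so $Q'x\perp Qx$. Along any path from $Q$ to $Q'$, the image of $x$ travels at least $\pi/2$ on the unit sphere, at no more than $1/\sqrt2$ times the speed of the path. ■

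**Proposition 2.** *Let $0\le\omega<1$ and $c=\sqrt{1-\omega^2}$. Let $\xi$ be a bounded $C^1$ curve in $\mathcal M$, defined on $\mathbb R$ or on $[t_0,\infty)$, with*

$$\|\dot\xi-\operatorname{grad}h(\xi)\|\le\omega\,\psi(\xi).\tag{7}$$

*Let $\Delta$ be the total increase of $h$ along $\xi$. Put $H=\Delta/c+\iota\delta/2$, where $\iota=0$ for the domain $\mathbb R$ and $\iota=1$ otherwise. Then:*

*(i) At each infinite end of its domain, $\xi$ converges exponentially to a critical point.*

*(ii) The length of $\xi$ is at most $\pi H/(\sqrt2\,c\,\delta)$.*

*(iii) For $0<\varepsilon\le1$, the time spent at distance at least $\varepsilon$ from the critical set is at most $\dfrac{2H}{(1-\omega)\delta^2}\log\dfrac4\varepsilon$.*

*Proof.* From (7) we obtain

$$\dot h\ge(1-\omega)\psi^2,\qquad \dot h\ge c\,\psi\|\dot\xi\|.\tag{8}$$

Part (i) is Łojasiewicz's argument under an angle condition (Absil *et al.*, 2005). Since $\xi$ is bounded and $\int\psi^2dt<\infty$, $h$ increases to a critical value $h_\infty$. There are finitely many critical values, so Proposition 1 gives $\psi^2\ge\delta e$ for large $t$, where $e=h_\infty-h$. By (8), $e$ decays exponentially and the remaining length is at most $2\sqrt{e/\delta}/c$. The end $t\to-\infty$ is treated in the same way.

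Let $\nu$ be the measure $\dot h\,dt$, of total mass $\Delta$. The other two parts follow from a bound on the distribution of $\psi$ under $\nu$.

**Claim:** *For $0<\phi<\pi/2$, the set $S=\{t:\psi(\xi(t))<s(\phi)\}$ satisfies $\nu(S)\le H(1-\cos\phi)$.*

For a class $C$ put $\varrho_C=\sqrt2\operatorname{dist}(\cdot,C)$ and $U_C=\{\varrho_C<\pi/2\}$. By Lemma 4 the sets $U_C$ are disjoint, and $C$ is the nearest class to each point of $U_C$. Proposition 1 therefore gives

$$\psi\ge s(\varrho_C)\quad\text{on }U_C.\tag{9}$$

It also shows that each $t\in S$ has a class $C$ with $\varrho_C(\xi(t))<\phi$ and $|h(\xi(t))-h(C)|\le\frac\delta2(1-\cos\phi)$.

For each class that occurs in this way, let $m_C$ be $2$ minus the number of infinite ends at which $\xi$ converges to a point of $C$. Let $m=\sum m_C$. Along $\xi$, the function $h$ is monotone. It stays below $h(C)$ if the forward limit lies in $C$, and above $h(C)$ if the backward limit does. Hence

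$$\nu(S)\le m\,\frac\delta2(1-\cos\phi).\tag{10}$$

Start at a time in $S$ with class $C$ and move in either time direction. The curve must cross the shell $\{\phi\le\varrho_C<\pi/2\}$, unless its limit in that direction lies in $C$ or it ends at $\xi(t_0)\in U_C$. The last exception concerns at most $\iota$ classes. There are thus at least $m-\iota$ crossings, occupying disjoint time intervals. By (9) these intervals avoid $S$. By (8) and (9), each has $\nu$-measure at least

$$c\int_\phi^{\pi/2}s(u)\,\frac{du}{\sqrt2}=c\,\frac\delta2\cos\phi.$$

Therefore

$$m\,\frac\delta2\cos\phi\le\frac{\Delta-\nu(S)}c+\frac{\iota\delta}2\le H-\nu(S).$$

With (10), this gives $\nu(S)\cos\phi\le(1-\cos\phi)(H-\nu(S))$, which is the claim.

The total mass of $\nu$ is at most $H$. Integrating the claim over level sets, we obtain for each continuous nonincreasing $\chi\ge0$ on $(0,\infty)$

$$\int\chi(\psi)\,d\nu\le H\int_0^{\pi/2}\chi(s(\phi))\sin\phi\,d\phi.$$

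The choice $\chi(u)=1/u$ and (8) give (ii), since $\dot\xi=0$ wherever $\psi=0$.

For (iii), put $\phi_0=\sqrt2\,\varepsilon$. At the times in question, $\psi\ge s(\phi_0)$ by Proposition 1. Choose $\chi(u)=\max\{u,s(\phi_0)\}^{-2}$. By (8), the measure of these times is at most

$$\frac{2H}{(1-\omega)\delta^2}\left(\frac{1-\cos\phi_0}{\sin^2\phi_0}+\log\cot\frac{\phi_0}2\right).$$

The bracket is at most $1+\log(\sqrt2/\varepsilon)\le\log(4/\varepsilon)$. ■

We can now prove the first main result. Vertical bars around a set denote its Lebesgue measure.

**Theorem 1.** *Let $0<\varepsilon\le1$.*

*(i) Let $A,D$ be symmetric and $X(0)\in\mathcal B$. The solution of (2) converges to equilibria as $t\to\pm\infty$. If $\Delta\le2W$ is the total increase of $\operatorname{tr}(AXDX^\top)$, then*

$$\int_{-\infty}^{\infty}\|\dot X\|\,dt\le\frac{\pi}{\sqrt2}\,\frac\Delta\delta,\qquad \big|\{t\in\mathbb R:\operatorname{dist}(X(t),\mathcal E)\ge\varepsilon\}\big|\le\frac{2\Delta}{\delta^2}\log\frac4\varepsilon.$$

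*Neither of the factors $\pi/\sqrt2$ and $2$ can be lowered.*

*(ii) Let $A,D>0$. For every $X(0)\in\mathbb R^{n\times k}$,*

$$\big|\{t\ge0:\operatorname{dist}(X(t),\mathcal E)\ge\varepsilon\}\big|\le\frac{11\,W}{\delta^2}\log\frac6\varepsilon.$$

*In both cases, as $t\to\infty$, $X(t)$ converges exponentially to the corner of an equilibrium of (4).*

*Proof.* (i) Lift $X$ to a solution $Q$ of (4), and apply Proposition 2 to $(Q,0)$ with $\omega=0$. Taking corners does not increase distances, and it maps equilibria of (4) into $\mathcal E$. This proves the bounds.

For sharpness take $A=D=\operatorname{diag}(2,1)$, so that $\delta=1$. The rotation through the angle $\arctan e^{-t}$ solves (2). It has $\Delta=1$ and length $\pi/\sqrt2$. Here $\mathcal E$ is finite (Yoshizawa *et al.*, 2001, Theorem 2), so the time in question is $2\log(1/\varepsilon)+O(1)$.

(ii) We shrink the solution into $\mathcal B$ and absorb the resulting error in the variable $z$. Put

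$$\eta=e^{-2\delta t},\qquad Z=(1-\eta)X,\qquad t\ge t_0:=\delta^{-1}\log(16W/\delta).$$

In the notation of Lemma 2, $\delta\le\lambda\mu\le W$. Thus $\eta\le1/256$, and (5) gives

$$(1-\eta)\|X\|_2^2\le1,\qquad \|Z\|_2^2\le1-\eta,\qquad \delta\|X\|\le\|AXD\|\le\sqrt2\,W.$$

Differentiation yields $\dot Z=AZD-ZDZ^\top AZ+P$, where

$$P=2\delta\eta X-\eta(1-\eta)(2-\eta)\,X(AXD)^\top X,\qquad \|P\|\le4\sqrt2\,\eta W.$$

For every $B\in\mathbb R^{n\times k}$ we have $\langle B,B-ZB^\top Z\rangle\ge\eta\|B\|^2$. Hence $B-ZB^\top Z=P$ has a unique solution $B(t)$. It is continuous, and $\|B\|\le\|P\|/\eta$.

Apply Lemma 1 with $Y=AZD+B$. It shows that $Z$ is the corner of a curve $Q(t)\in\mathrm O(N)$ for which, by (3),

$$\|\dot Q-\Omega Q\|^2=\|\hat B-Q\hat B^\top Q\|^2=2\langle B,P\rangle\le64\,\eta W^2.$$

Set $z=16(W/\delta)e^{-\delta t}$. Then $\dot z=-\delta z$, $z(t_0)=1$ and $\|\dot Q-\Omega Q\|\le\delta z/2$. Thus $\xi=(Q,z)$ satisfies (7) with $\omega=1/2$. Since $0\le\operatorname{tr}(AZDZ^\top)\le W$, we have $\Delta\le W+\delta/2$, and so $H\le9W/4$.

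Moreover, $\|X-Z\|=\eta\|X\|\le z$. If $\xi^*=(Q^*,0)$ is critical and $X^*$ is the corner of $Q^*$, it follows that

$$\|X-X^*\|\le z+\|Q-Q^*\|\le\sqrt2\operatorname{dist}(\xi,\xi^*).$$

Proposition 2 now gives exponential convergence. With $\varepsilon/\sqrt2$ in place of $\varepsilon$, it bounds the relevant time after $t_0$ by $9W\delta^{-2}\log(6/\varepsilon)$. Finally, $t_0\le2W\delta^{-2}\log6$, because $\log(16x)\le x\log16$ for $x\ge1$. ■

**Remark 1.** A solution starting close enough to an unstable equilibrium stays near it for as long as we please before leaving. The *last* time at distance $\varepsilon$ from $\mathcal E$ therefore has no uniform bound when $\varepsilon$ is small. This is why Theorem 1 measures the total time.

## 4. Linearizations and the Exact Rate

Let $\Gamma$ be the set of numbers

$$(\lambda-\lambda')(\mu-\mu'),\qquad(\lambda-\lambda')\mu,\qquad\lambda(\mu-\mu'),\qquad2\lambda\mu,\qquad-\lambda\mu,$$

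where $\lambda,\lambda'\in\operatorname{spec}A$ and $\mu,\mu'\in\operatorname{spec}D$. Let $\gamma$ be its least positive element. Clearly $\gamma\ge\delta$.

**Theorem 2.** *Let $A,D$ be symmetric and nonzero.*

*(i) Suppose that $X(0)\in\mathcal B$, or that $A$ and $D$ are semidefinite of the same sign. Then the solution of (2) exists for $t\ge0$, and $X(t)-X_\infty=O(e^{-\gamma t})$ for some $X_\infty\in\mathcal E$.*

*(ii) Some solution in $\mathcal B$ converges at exactly the rate $\gamma$.*

*(iii) If $A$ and $D$ are not semidefinite of the same sign, then for every $R>1$ some solution with $\|X(0)\|_2=R$ blows up in finite positive time.*

*Proof.* We use the following consequence of variation of constants.

(∗) Suppose $y\to0$ and $\dot y=-\rho y+O(e^{-bt})$ with $b>0$. If $\rho\le0$, then $y=O(e^{-bt})$. If $\rho>0$, then $y=O(e^{-b't})$ whenever $b'\le\rho$ and $b'<b$. For $\rho\ne0$, boundedness of $y$ may replace the assumption $y\to0$.

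In the semidefinite case we may assume $A,D\ge0$.

*Step 1: invertible coefficients.* By Theorem 1, $X(t)$ converges exponentially to the corner $J$ of an equilibrium $Q$ of (4). Choose an orthonormal basis $(x_l)$ adapted to (6). The $x_l$ with $\mu\ne0$ form an eigenbasis of $D$, and the $Qx_l$ with $\lambda\neq0$ form an eigenbasis of $A$. Since $Q=\sum_l(Qx_l)x_l^\top$, after ordering these bases we have

$$A=\operatorname{diag}(\lambda_i),\qquad D=\operatorname{diag}(\mu_j),\qquad J=\begin{bmatrix}I_r&0\\0&0\end{bmatrix}.$$

Put $\kappa_i=\lambda_i\mu_i$ for $i\le r$, and $\kappa_i=0$ for $i>r$. The entries of $E=X-J$ satisfy

$$\dot e_{ij}=(\lambda_i\mu_j-\kappa_i-\kappa_j)e_{ij}-\mathbf 1_{\{i,j\le r\}}\lambda_j\mu_ie_{ji}+O(\|E\|^2).\tag{11}$$

Suppose $E=O(e^{-\beta t})$ with $\beta>0$. We exhibit linear coordinates of $E$, each satisfying

$$\dot y=-\rho y+O(e^{-3\beta t/2}),\qquad \rho\le0\ \text{ or }\ \rho\ge\gamma.\tag{12}$$

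Then (∗) improves $\beta$ to $\min\{\gamma,4\beta/3\}$, and finitely many repetitions give the rate $\gamma$.

If $i=j$ or $\max\{i,j\}>r$, take $y=e_{ij}$. The corresponding $\rho$ is one of $2\lambda_i\mu_i$, $\lambda_i(\mu_i-\mu_j)$, $(\lambda_j-\lambda_i)\mu_j$ and $-\lambda_i\mu_j$. All of these belong to $\Gamma$.

For distinct $i,j\le r$, put

$$p=e_{ij}+e_{ji},\qquad q=\lambda_i\mu_je_{ij}-\lambda_j\mu_ie_{ji},\qquad\rho_{ij}=(\lambda_i-\lambda_j)(\mu_i-\mu_j)\in\Gamma.$$

Up to terms $O(\|E\|^2)$, equation (11) gives

$$\dot p=-(\kappa_i+\kappa_j)p,\qquad \dot q=-\rho_{ij}q,\qquad \dot e_{ij}=-\rho_{ij}e_{ij}-\lambda_j\mu_ip.$$

If $\kappa_i\kappa_j>0$, then $\lambda_i\mu_j$ and $\lambda_j\mu_i$ have the same sign, so $p,q$ are coordinates for the pair $e_{ij},e_{ji}$. The number $\kappa_i+\kappa_j$ is either negative or at least $2\min\{\kappa_i,\kappa_j\}\ge\gamma$. Thus (12) holds.

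Now let $\kappa_i>0>\kappa_j$. Here $\kappa_i+\kappa_j$ may lie in $(0,\gamma)$, and we must show that this slow mode is absent. We are not in the semidefinite case, so $X(t)\in\mathcal B$ and $G=I-X^\top X\ge0$. By (∗) with $\rho=2\kappa_j<0$, we have $e_{jj}=O(e^{-2\beta t})$. Therefore

$$G_{jj}=O(e^{-2\beta t}),\qquad G_{ii}=O(e^{-\beta t}),\qquad G_{ij}=-p+O(e^{-2\beta t}).$$

From $G_{ij}^2\le G_{ii}G_{jj}$ we get $p=O(e^{-3\beta t/2})$. Hence $e_{ij}$ and $e_{ji}$ themselves satisfy (12), with $\rho=\rho_{ij}$.

*Step 2: singular coefficients.* Write $A=A_1\oplus0$ and $D=D_1\oplus0$ with $A_1,D_1$ invertible, and partition $X$ accordingly. The block $X_{11}$ solves (2) for $A_1,D_1$. By Step 1, $X_{11}=J+E$ with $E=O(e^{-\gamma t})$. The other blocks satisfy

$$\dot X_{21}=-X_{21}D_1X_{11}^\top A_1X_{11},\qquad \dot X_{12}=-X_{11}D_1X_{11}^\top A_1X_{12},\qquad \dot X_{22}=-X_{21}D_1X_{11}^\top A_1X_{12},$$

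and so exist for all $t\ge0$.

Let $y$ be a row of $X_{21}$. It is bounded: this is clear in $\mathcal B$, and for $A,D\ge0$ the quantity $yD_1y^\top$ is nonincreasing. For $j>r$ we have $\dot y_j=O(e^{-\gamma t})$, so $y_j$ converges at the required rate.

For $i\le r$ we have $\dot y_i=-\kappa_iy_i+O(e^{-\gamma t})$. The presence of the row $y$ means that $0\in\operatorname{spec}A$, so $\kappa_i=(\lambda_i-0)\mu_i$ is a nonzero element of $\Gamma$. By (∗), $y_i=O(e^{-\gamma t/2})$. Substituting this back gives

$$\dot y_i=-\kappa_iy_i-\sum_{j>r}\lambda_i\mu_j\,y_je_{ij}+O(e^{-3\gamma t/2}).$$

By (11), the corrected variable $\tilde y_i=y_i+\sum_{j>r}y_je_{ij}$ satisfies $\dot{\tilde y}_i=-\kappa_i\tilde y_i+O(e^{-3\gamma t/2})$. Another use of (∗) yields $y_i=O(e^{-\gamma t})$.

Thus $X_{21}$ converges at rate $\gamma$, and by transposition so does $X_{12}$. Since the first $r$ columns of $X_{21}$ are $O(e^{-\gamma t})$, so are $X_{21}D_1X_{11}^\top$ and $\dot X_{22}$. The limit of a convergent solution is an equilibrium, which proves (i).

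*Step 3: examples.* Let $u,u'$ be orthonormal eigenvectors of $A$ for $\lambda,\lambda'$, and let $v,v'$ be orthonormal eigenvectors of $D$ for $\mu,\mu'$. Primed vectors are needed only where they appear.

For $X=x\,uv^\top$, equation (2) reads $\dot x=\lambda\mu\,x(1-x^2)$. With $0<x(0)<1$, the rate is $2\lambda\mu$ if $\lambda\mu>0$, and $-\lambda\mu$ if $\lambda\mu<0$. In the latter case every $x(0)>1$ leads to blow-up, which proves (iii).

The matrices

$$(u\cos\vartheta+u'\sin\vartheta)v^\top\quad\text{and}\quad(u\cos\vartheta+u'\sin\vartheta)v^\top+(u'\cos\vartheta-u\sin\vartheta)v'^\top$$

solve (2) when $\tan\vartheta=e^{-\rho t}$, with $\rho=(\lambda-\lambda')\mu$ and $\rho=(\lambda-\lambda')(\mu-\mu')$, respectively. Transposition gives $\rho=\lambda(\mu-\mu')$. So every positive element of $\Gamma$ is the rate of a solution in $\mathcal B$, which proves (ii). ■

## 5. Convergence to the Principal Components

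It remains to say which equilibrium is reached, and when. In this section $k\le n$, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $D=\operatorname{diag}(\mu_1,\dots,\mu_k)$, where

$$\lambda_1>\dots>\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_{n+1}:=0,\qquad\mu_1>\dots>\mu_k>\mu_{k+1}:=0.$$

Put

$$\kappa_i=\lambda_i\mu_i,\qquad\tau=\operatorname{tr}A\,\operatorname{tr}D,\qquad g=\min_{i\le k}(\lambda_i-\lambda_{i+1})(\mu_i-\mu_{i+1}).$$

Then $0<g\le\kappa_k\le\kappa_1\le\tau$.

Near the origin, $x_{ij}$ grows like $e^{\lambda_i\mu_jt}$, so an off-diagonal entry can outgrow a diagonal one. We compensate by rescaling rows and columns. The scaling comes from a discrete form of Young's inequality.

**Lemma 5.** *For $p,q\in\mathbb R^k$, with $p_{k+1}=q_{k+1}=0$, define*

$$a_i(p,q)=\frac12\sum_{l=i}^k(p_l-p_{l+1})(q_l+q_{l+1}),\qquad b_i(p,q)=a_i(q,p).$$

*Then $a_i+b_i=p_iq_i$. If $p,q$ are nonnegative and nonincreasing, then so are $(a_i)$ and $(b_i)$, and*

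$$a_i+b_j-p_iq_j\ge\frac12\sum_{l=\min(i,j)}^{\max(i,j)-1}(p_l-p_{l+1})(q_l-q_{l+1}).$$

*Proof.* The sum $a_i+b_i$ telescopes, and monotonicity is clear. For $i<j$,

$$a_i+b_j-p_iq_j=\sum_{l=i}^{j-1}(p_l-p_{l+1})\Big(\frac{q_l+q_{l+1}}2-q_j\Big),$$

and $q_j\le q_{l+1}$ in each term. The case $i>j$ is symmetric. ■

**Theorem 3.** *Let $0<\theta\le1$ and $0<\sigma\le\big(\theta g/(3\tau)\big)^{64\kappa_1/g}$. Suppose that $|x_{ij}(0)|\le\sigma$ for all $i,j$, and that $|x_{ii}(0)|\ge\theta\sigma$ for $i\le k$. Then the solution of (2) converges to*

$$X_\infty=\begin{bmatrix}S\\0\end{bmatrix},\qquad S=\operatorname{diag}\big(\operatorname{sign}x_{11}(0),\dots,\operatorname{sign}x_{kk}(0)\big).$$

*For all $t\ge0$, each entry of $X(t)-X_\infty$ has modulus at most*

$$\theta^{-2}\big(3e^{-gt/4}+\sigma^{-2}e^{-2\kappa_kt}\big).\tag{13}$$

*Proof.* Replacing $X$ by $XS$, we may assume $S=I$.

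*Step 1: the scaling.* Let $a_i,b_i$ be the numbers of Lemma 5 for $(\lambda_1,\dots,\lambda_k)$ and $(\mu_1,\dots,\mu_k)$. Given $u,v\in\mathbb R^k$, put $p_i=\lambda_iu_i^2$, $q_i=\mu_iv_i^2$, $\alpha_i=a_i(p,q)$ and $\beta_i=b_i(p,q)$. Solve

$$\dot u_i=(a_i-\alpha_i)u_i,\qquad\dot v_i=(b_i-\beta_i)v_i,\qquad u_i(0)=v_i(0)=\sqrt\sigma.$$

The solution is positive. The products $d_i=u_iv_i$ satisfy $\dot d_i=\kappa_i(1-d_i^2)d_i$, so $d_i<1$ and $d_i\le\sigma e^{\kappa_it}$. Whenever $u_i=u_{i+1}$,

$$\frac d{dt}\log\frac{u_i}{u_{i+1}}=\frac{\lambda_i-\lambda_{i+1}}2\big(\mu_i(1-d_i^2)+\mu_{i+1}(1-d_{i+1}^2)\big)>0.$$

Hence $u_1\ge\dots\ge u_k$ at all times, and likewise $v_1\ge\dots\ge v_k$. Lemma 5 therefore applies to $p,q$. It gives $0\le\alpha_i,\beta_i\le\kappa_i$, so $u,v$ exist for all $t\ge0$. For $i>k$ set $u_i=u_k$ and $p_i=\lambda_iu_k^2$. Then

$$u_iv_j\le d_1<1,\qquad p_iq_j\le\kappa_1,\qquad\sum_{i,j}p_iq_j\le\tau d_1^2.$$

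*Step 2: the rescaled equation.* Put $z_{ij}=x_{ij}/(u_iv_j)$ and $z_i=z_{ii}$. The cubic term of (2) contributes

$$-\sum_{l\le n,\ m\le k}p_lq_m\,z_{im}z_{lm}z_{lj}$$

to $\dot z_{ij}$. Let $R_{ij}$ collect those terms, with their signs, that contain at least two off-diagonal factors. The remaining terms have $(l,m)\in\{(i,i),(j,j),(j,i)\}$, and only $(j,j)$ occurs if $i>k$. In particular,

$$\dot z_i=p_iq_i(1-z_i^2)z_i+R_{ii},\qquad i\le k.\tag{14}$$

For $i>k$ set $z_i=1$ and $R_{ii}=0$. As long as all $z_i$ are positive, define $w_{ij}=z_{ij}/(z_iz_j)$ for $i\ne j$. Using $\alpha_i+\beta_i=p_iq_i$, we find

$$\dot w_{ij}=-(a_i+b_j-\lambda_i\mu_j+\alpha_j+\beta_i)\,w_{ij}-p_jq_iz_iz_j\,w_{ji}+\tilde R_{ij},\qquad i\le k,\tag{15}$$

$$\dot w_{ij}=-(a_k+b_j-\lambda_i\mu_j+\alpha_j-\alpha_k)\,w_{ij}+\tilde R_{ij},\qquad i>k,\tag{16}$$

where

$$\tilde R_{ij}=\frac{R_{ij}}{z_iz_j}-w_{ij}\Big(\frac{R_{ii}}{z_i}+\frac{R_{jj}}{z_j}\Big).$$

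By Lemma 5, the bracket in (15) is at least $g/2+p_jq_i$. The bracket in (16) is at least $(\lambda_k-\lambda_i)\mu_j\ge g$.

*Step 3: the off-diagonal entries.* Let $w=\max|w_{ij}|$, with $w=0$ if $n=1$. Initially $\theta\le z_i\le1$ and $w\le\theta^{-2}$. Let $[0,T)$ be the maximal interval on which

$$\frac\theta2<z_i<1+\frac g{10\kappa_1},\qquad w<2\theta^{-2}e^{-gt/4}.\tag{17}$$

On this interval $z_iz_j\le1+g/(4\kappa_1)\le5/4$, so $|z_{ij}|\le\frac52\theta^{-2}e^{-gt/4}$ for $i\ne j$. Consequently

$$|R_{ij}|\le f(t):=16\,\tau\theta^{-6}d_1^2e^{-gt/2},\qquad|\tilde R_{ij}|\le12\,\theta^{-3}f(t).$$

Since $d_1^2\le\min\{1,\sigma e^{\kappa_1t}\}\le(\sigma e^{\kappa_1t})^{g/(8\kappa_1)}$, the hypothesis on $\sigma$ gives

$$L:=\int_0^\infty e^{gt/4}f(t)\,dt\le\frac{128\,\tau}{\theta^6g}\Big(\frac{\theta g}{3\tau}\Big)^8\le\frac{\theta g}{50\,\kappa_1}.$$

In (15) we have $p_jq_iz_iz_j\le p_jq_i+g/4$. Hence, by (15) and (16), the right derivative of $w$ is at most $-gw/4+12\theta^{-3}f$. It follows that

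$$e^{gt/4}w\le\theta^{-2}+12\theta^{-3}L\le\tfrac54\theta^{-2}.$$

The first term on the right of (14) is positive for $0<z_i<1$ and negative for $z_i>1$. Thus $\theta-L\le z_i\le1+L$. These bounds improve (17) strictly, so $T=\infty$. As $|x_{ij}|\le|z_{ij}|$, we obtain (13) for $i\ne j$.

*Step 4: the diagonal entries.* We have $x_{ii}=d_iz_i\in(0,1.1)$. By (14), the function $y=x_{ii}^{-2}-1$ satisfies

$$\dot y=-2\kappa_iy-\frac{2R_{ii}}{z_i}(1+y),\qquad0\le y(0)\le(\theta\sigma)^{-2}.$$

Here $|2R_{ii}/z_i|\le4f/\theta$, $4L/\theta\le0.08$ and $2\kappa_i\ge g/4$. Gronwall's inequality gives

$$|y(t)|\le e^{0.08}\big((\theta\sigma)^{-2}e^{-2\kappa_kt}+e^{-gt/4}\big).$$

Finally, $|1-x_{ii}|=|y|\,x_{ii}^2/(1+x_{ii})\le0.6\,|y|$, which yields (13). ■

**Remark 2.** Let $\sigma=\max|x_{ij}(0)|$. By Theorem 3, a solution that misses the ordered principal eigenvectors must start in the set

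$$\min_i|x_{ii}(0)|\le\frac{3\tau}g\,\sigma^{1+g/(64\kappa_1)}.$$

The stable manifolds of all other equilibria can thus approach the origin only tangentially to the union of the hyperplanes $x_{ii}=0$.

A random initial value meets the hypothesis of Theorem 3 without any knowledge of the eigenvectors. Its scale must be very small, but only the logarithm of the scale enters the running time.

**Corollary 2.** *Let $A$ be any symmetric matrix with the eigenvalues above, and let $0<\varepsilon,\zeta<1$. Put $K=2nk/\zeta$ and $\sigma=\big(g/(3K^2\tau)\big)^{64\kappa_1/g}$. Let $X(0)=(\sigma/K)G$, where $G$ has independent standard normal entries. With probability at least $1-\zeta$, the $i$-th column of $X_\infty$ is a unit eigenvector for $\lambda_i$ for each $i\le k$, and $\|X(t)-X_\infty\|\le\varepsilon$ for all*

$$t\ge\frac{64\,\kappa_1}{\kappa_k\,g}\log\frac{3K^2\tau}g+\frac4g\log\frac{2K^5}\varepsilon.$$

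*Proof.* By orthogonal invariance of the law of $G$, we may take $A$ diagonal. Each of the events $|G_{ij}|>K$ and $|G_{ii}|<1/K$ has probability at most $1/K$. With probability at least $1-\zeta$ none occurs, and Theorem 3 applies with $\theta=K^{-2}$.

Write $t=\kappa_k^{-1}\log(1/\sigma)+t'$. By (13) and $\sqrt{nk}\le K/2$,

$$\|X(t)-X_\infty\|\le\tfrac12K^5\big(3e^{-gt'/4}+e^{-2\kappa_kt'}\big)\le2K^5e^{-gt'/4}\le\varepsilon.\qquad■$$
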